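\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=90pt]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\half}{\tfrac12}
\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\done}[1]{\par\hfill{\bf End of proof for #1.}\par\medskip}
\newcommand{\rmkdone}{\par\hfill{\bfseries\itshape End of Remark \theremark.}}
\newcommand{\case}[1]{\par\smallskip\noindent\emph{#1}}

\title{\large Dekker's number system with shared exponents and error free addition of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

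\begin{document}
\maketitle

\begin{abstract}
Low precision hardware increasingly stores numbers in blocks that share a power-of-two scale, so that the rounding of one entry depends on the others. We ask whether error free transformations (EFTs) over addition survive when every intermediate result is such a block. To answer this, we extend Dekker's binary number system to vectors whose exponents obey $|e_i-e_j|\le R_{ij}$. Throughout, rounding is to nearest with ties to even, at the smallest exponents for which the rounded mantissas fit, and overflow is excluded.

We prove that the rounding error of a sum is always a block if and only if $R$ satisfies the triangle inequality strictly or the mantissa of the largest element is a power of two. In all these cases, a branch-free sequence of nine additions and subtractions computes the error exactly. The classical six-operation algorithm can fail, and we determine exactly for which systems. Among the microscaling formats, with this rounding, it is exact for MXFP4 and MXFP8-E4M3. It fails for MXFP8-E5M2 and both MXFP6 formats, where the new algorithm is exact. In MXINT8 the error need not be representable. The same is true of all these formats if the scale is chosen by the common floor or round-up rules.
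\end{abstract}

\section{Introduction}

Many of the narrowest data formats on current hardware represent vectors rather than numbers. In the microscaling (MX) formats \cite{ocp,rouhani}, 32 small floating point numbers or integers share one power-of-two scale. This is a variant of block floating point arithmetic \cite{wilkinson}, and designs with several levels of sharing also exist \cite{micro}.

The usual tool for recovering accuracy in a narrow format is the error free transformation (EFT), which returns the rounded sum $z$ of $x$ and $y$ together with a correction $zz$ in the same format, such that $z+zz=x+y$. The 3op EFT of Dekker \cite{dekker} needs ordered operands. The 6op EFT of M{\o}ller and Knuth \cite{moller,knuth} does not, and its operation count is minimal for the usual scalar formats \cite{kornerup}. Gao and Baidoo \cite{gao} recently gave full proofs of both in Dekker's system, where mantissas are not normalized and the numbers form overlapping bins. The entries of a block are unnormalized in just this way. It is therefore natural to ask whether their theorems hold for blocks: \emph{is the rounding error of a block sum again a block, and can block additions compute it?}

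The results on EFTs that we know of concern scalars. They cover underflow \cite{daumas}, directed and faithful roundings \cite{boldo,park}, and saturating formats of very low precision \cite{chang,gao}. Exact sums in block floating point have been obtained by widening the mantissas \cite{kohl}, which leaves the format. The scalar theorems cannot be applied entry by entry, because the set to which an entry is rounded is determined by the other entries and changes from one operation to the next.

In this work, we answer the question for a family of systems in which exponents are coupled by arbitrary symmetric bounds on their differences. We assume the nearest rounding of Section \ref{sec:rounding} and no overflow. Theorem \ref{thm:rep} identifies the systems in which the error is always representable. Theorem \ref{thm:9op} gives a new 9op algorithm that is an EFT in every one of them, and Theorem \ref{thm:6op} identifies those in which the 6op algorithm already suffices. Theorem \ref{thm:scale} shows that the rule for choosing the scale is nearly forced. Table \ref{tbl} lists the consequences for the MX formats.

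\begin{table}[h]
\centering
\caption{Exactness for all inputs, under the rounding of Section \ref{sec:rounding} and without overflow. Elements have $t$ mantissa bits, and the largest one is $K2^r$ times the smallest positive one.}
\label{tbl}
\smallskip
\begin{tabular}{lcccccc}
\hline
element format & $t$ & $K$ & $r$ & error is a block & 6op & 9op\\
\hline
E2M1 (MXFP4) & 2 & 3 & 2 & yes & yes & yes\\
E2M3 (MXFP6) & 4 & 15 & 2 & yes & no & yes\\
E3M2 (MXFP6) & 3 & 7 & 6 & yes & no & yes\\
E4M3 (MXFP8) & 4 & 14 & 14 & yes & yes & yes\\
E5M2 (MXFP8) & 3 & 7 & 29 & yes & no & yes\\
integers in $[-127,127]$ (MXINT8) & 7 & 127 & 0 & no & no & no\\
integers in $[-64,64]$ & 7 & 64 & 0 & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

The failure of the 6op algorithm has a scalar ancestor. Boldo, Graillat and Muller \cite{boldo} showed that its second operation can overflow even though the sum does not, when one operand is the largest floating point number. In a block, the same event raises the shared scale. It can then occur at any magnitude, and it silently removes a bit from a different entry.

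Section \ref{sec:system} describes the number system. Section \ref{sec:eft} contains the theorems on EFTs, and Section \ref{sec:sum} applies them to compensated summation. Examples and conclusions follow in Sections \ref{sec:examples} and \ref{sec:conclusions}.

\section{Block floating point number system}
\label{sec:system}

\subsection{Blocks and representations}

Fix integers $d\ge1$, $t\ge2$ and $K$ with
\[
M=2^t,\qquad \max(3,M/2)\le K\le M-1.
\]
The plain choice is $K=M-1$. Smaller values describe formats that reserve their largest codes, such as E4M3. Fix also a symmetric $d\times d$ matrix $R$ with zero diagonal and entries in $\{0,1,2,\dots,\infty\}$ that satisfies the triangle inequality.

A vector $e$ of nonnegative integers is \emph{admissible} if $|e_i-e_j|\le R_{ij}$ for all $i,j$. Admissibility is preserved by the entrywise maximum $\vee$, by the entrywise minimum $\wedge$, and by adding $1$ to all entries, which we write as $e+1$. An index $j$ is \emph{high} in $e$ if $e_j=e_i+R_{ij}$ for some $i\ne j$. It is \emph{low} in $e$ if $e_j=e_i-R_{ij}$ for some $i\ne j$. For admissible $e$, put
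\[
\Lambda(e)=2^{e_1}\Z\times\dots\times2^{e_d}\Z,\qquad
\rho_j(e)=\begin{cases}K\,2^{e_j}&\text{if $j$ is high in $e$},\\ (M-1)\,2^{e_j}&\text{otherwise}.\end{cases}
\]
The \emph{bin} of $e$ and the set of all \emph{blocks} are
\[
\B(e)=\{x\in\Lambda(e) : |x_j|\le\rho_j(e)\text{ for all }j\},\qquad \B=\bigcup_{e\text{ admissible}}\B(e).
\]
For $d=1$, this is Dekker's binary system with $E_{\min}=0$ and no largest exponent. Taking $E_{\min}=0$ only fixes the unit, so underflow is included. For a format with a largest scale, our results apply as long as no operation overflows.

The main example is the \emph{uniform} system, in which $d\ge2$ and $R_{ij}=r<\infty$ for all $i\ne j$. Taking $s=\min_je_j$ shows that
\begin{equation}\label{eq:mx}
\B=\bigcup_{s\ge0}2^sE^d,\qquad E=\{m2^h : m,h\in\Z,\ |m|<M,\ 0\le h\le r,\ |m|2^h\le K2^r\}.
\end{equation}
This is an MX format with element set $E$ and shared scale $2^s$. Classical block floating point is the case $r=0$.

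A second formula for $\rho_j$ will be useful. Let $K_{ij}=M-1$ if $i=j$ and $R_{jk}>0$ for all $k\ne j$, and let $K_{ij}=K$ otherwise. Since $2K\ge M$, we have
\begin{equation}\label{eq:rho}
\rho_j(e)=\min_i K_{ij}\,2^{e_i+R_{ij}}.
\end{equation}
Hence $\rho_j$ is nondecreasing, $\rho_j(e+1)=2\rho_j(e)$, and $\rho_j(e\wedge e')=\min(\rho_j(e),\rho_j(e'))$. We also use the bound $\rho_j(e)\ge\frac M2\,2^{e_j}$ without further comment.

\begin{definition}[Strict]
The matrix $R$ is strict if $R_{jk}<R_{ji}+R_{ik}$ whenever $i\notin\{j,k\}$ and the right side is finite.
\end{definition}

The case $j=k$ is included. A strict $R$ therefore has $R_{ij}\ge1$ for $i\ne j$, and $K_{ii}=M-1$. A uniform system is strict exactly when $r\ge1$. More generally, any ultrametric with positive distances is strict, which covers nested scales in which each entry keeps an exponent of its own. Shared microexponents \cite{micro} are not strict, since some distances vanish. Neither are differentially coded exponents, $R_{ij}=r|i-j|$ with $d\ge3$.

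\subsection{Arithmetic and rounding}
\label{sec:rounding}

Let $\round$ denote rounding to the nearest integer with ties to even. For $\xi\in\mathbb R^d$, let $e_i(\xi)$ be the smallest integer $h\ge0$ such that
\begin{equation}\label{eq:fit}
\big|\round\big(\xi_j\,2^{-h-R_{ij}}\big)\big|\le K_{ij}\quad\text{for all $j$ with $R_{ij}<\infty$},
\end{equation}
and define
\[
\fl(\xi)_i=\round\big(\xi_i\,2^{-e_i(\xi)}\big)\times2^{e_i(\xi)}.
\]
A block addition forms the exact sum and applies $\fl$. For $d=1$, this is ordinary nearest rounding. In a uniform system, with $\|\cdot\|$ the maximum norm, $\fl$ selects the smallest $s\ge0$ with $\round(\|\xi\|2^{-r-s})\le K$ and rounds each entry to the nearest member of $2^sE$. For $K=M-1$, this is the ``even'' scale rule found in some libraries \cite{modular}, which rounds the largest entry before deriving the scale.

If \eqref{eq:fit} holds for $h$, it holds for $h+1$. Thus, for $h\ge0$, we have $e_i(\xi)>h$ exactly when some $j$ violates \eqref{eq:fit}. We call such a $j$ a \emph{witness} for $e_i(\xi)>h$. It satisfies
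\begin{equation}\label{eq:wit}
|\xi_j|\ge\big(K_{ij}+\half\big)\,2^{h+R_{ij}},\quad\text{with strict inequality if $K_{ij}$ is even}.
\end{equation}

\subsection{Preparatory results}

\begin{lemma}[Rounding]\label{lem:round}
Let $\xi\in\mathbb R^d$, and let $e$ and $e'$ be admissible.
\begin{enumerate}
\item[(a)] The vector $e(\xi)$ is admissible, and $\fl(\xi)\in\B(e(\xi))$.
\item[(b)] If $|\xi_j|\le\rho_j(e)$ for all $j$, then $e(\xi)\le e$. Every $x\in\B$ satisfies $\fl(x)=x$ and $x\in\B(e(x))$.
\item[(c)] If $x\in\B(e)$ and $y\in\B(e')$, then $e(x\pm y)\le(e\vee e')+1$.
\item[(d)] The map $\fl$ is odd and sends $\Lambda(e)$ into itself.
\end{enumerate}
\end{lemma}
\pf (a) Let $R_{ik}<\infty$. We check condition \eqref{eq:fit} for the index $k$ at $h=e_i(\xi)+R_{ik}$. For each $j$ with $K_{kj}\ge K_{ij}$, it follows from the condition for $i$ and the triangle inequality. Otherwise $j=i\ne k$ and $R_{ik}\ge1$, and the number to be rounded is at most $M/4$ in magnitude. Hence $e_k(\xi)\le e_i(\xi)+R_{ik}$. The mantissa of $\fl(\xi)_j$ is at most $M-1$ in magnitude by the condition for $j$. If $e_j(\xi)=e_i(\xi)+R_{ij}$ with $i\ne j$, it is at most $K$ by the condition for $i$.

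(b) By \eqref{eq:rho}, condition \eqref{eq:fit} holds at $h=e_i$. If $x\in\B(e)$, it follows that $x\in\Lambda(e(x))$, so $\fl(x)=x$, and (a) applies.

(c) We have $|x_j\pm y_j|\le2\rho_j(e\vee e')$, so (b) applies.

(d) The function $\round$ is odd. An entry that is a multiple of $2^{e_i}$ is either unchanged or rounded to a multiple of a higher power of two.
\done{Lemma \ref{lem:round}}

Because representations are not unique, membership in $\B$ can be checked one index at a time. We say that an index $j$ is \emph{covered} for $\xi$ if there is an admissible $e$ with $\xi\in\Lambda(e)$ and $|\xi_j|\le\rho_j(e)$.

\begin{lemma}[Covering]\label{lem:cover}
\leavevmode
\begin{enumerate}
\item[(a)] If every index is covered for $\xi$, then $\xi\in\B$.
\item[(b)] Let $R$ be strict, and let $j$ be low in an admissible $e$. Then $j$ is not high in $e$, and $j$ is covered for every $\xi\in\Lambda(e)$ with $|\xi_j|\le M2^{e_j}$.
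\end{enumerate}
\end{lemma}
\pf (a) Take the entrywise maximum of the $d$ admissible vectors involved. Since $\Lambda(e)\cap\Lambda(e')=\Lambda(e\vee e')$ and each $\rho_j$ is nondecreasing, $\xi$ lies in the bin of this maximum.

(b) Let $e_j=e_i-R_{ij}$ with $i\ne j$. If also $e_j=e_k+R_{jk}$ with $k\ne j$, then $e_i-e_k=R_{ij}+R_{jk}>R_{ik}$, which is impossible. So $j$ is not high, and $e$ itself covers $j$ unless $|\xi_j|=M2^{e_j}$. In that case we increase $e_j$ alone by one. The new vector is admissible because $j$ is not high, and it covers $j$.
\done{Lemma \ref{lem:cover}}

\section{Error free transformation over addition}
\label{sec:eft}

The condition that decides whether an EFT exists is
\begin{equation}\tag{C}\label{C}
R\text{ is strict}\quad\text{or}\quad K=M/2.
\end{equation}
Note that $M/2$ is even. For $x,y\in\B$, we use the following notation throughout this section:
\begin{align*}
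z&=\fl(x+y), & c&=e(x+y), & \delta&=x+y-z,\\
w&=\fl(z-x), & f&=e(z-x), & \eta&=x+w-z,\\
v&=\fl(z-w), & g&=e(z-w), & \gamma&=v+w-z.
\end{align*}
We also put $a=e(x)$, $b=e(y)$ and $\ell=a\wedge b$. Up to sign, $\delta$, $\eta$ and $\gamma$ are the three rounding errors, so
\[
|\delta_i|\le2^{c_i-1},\qquad|\eta_i|\le2^{f_i-1},\qquad|\gamma_i|\le2^{g_i-1}.
\]
By Lemma \ref{lem:round}(d), the vectors $x,y,z,w,v$ all lie in $\Lambda(\ell)$.

\subsection{Representability of the error}

For scalars, the error lies in the bin of the smaller exponent. For blocks it can leave that bin, but under \eqref{C} only at indices where there is room to raise the exponent.

\begin{lemma}\label{lem:err}
Assume \eqref{C}. Each index $i$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $|\delta_i|\le\rho_i(\ell)$;
\item[(ii)] $R$ is strict, $i$ is low in $\ell$, $|a_i-b_i|=t$, and $|\delta_i|=M2^{\ell_i}$.
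\end{enumerate}
Consequently, $i$ is covered for every $\xi\in\Lambda(\ell)$ with $\xi_i=\delta_i$.
\end{lemma}
\pf The last claim follows from the first by Lemma \ref{lem:cover}(b). The first is symmetric in $x$ and $y$, so let $a_i\ge b_i$. Lemma \ref{lem:round}(c) gives $c_i\le a_i+1$, and hence $|\delta_i|\le2^{a_i}$.

\case{Case 1: if $a_i<b_i+t$,} then $|\delta_i|\le\frac M22^{\ell_i}$, and (i) holds.

\case{Case 2: if $a_i\ge b_i+t$ and $c_i\le a_i$,} then $x_i$ is a multiple of $2^{c_i}$. Nearest rounding gives $|\delta_i|\le|y_i|\le\rho_i(b)$. Since $\rho_i(a)>\rho_i(b)$, we have $\rho_i(\ell)=\rho_i(b)$, and (i) holds.

\case{Case 3: if $a_i\ge b_i+t$ and $c_i=a_i+1$,} let $j$ be a witness for $c_i>a_i$, and put $n=a_i+R_{ij}$. By \eqref{eq:rho},
\[
|x_j|\le K_{ij}2^n,\qquad|y_j|\le K_{ij}2^{b_i+R_{ij}}\le K_{ij}2^{n-t}.
\]
The first bound and \eqref{eq:wit} give $|y_j|\ge2^{n-1}$, strictly if $K_{ij}$ is even. The second bound then shows that $K_{ij}\ne M/2$. Moreover, $2^{n-1}\le|y_j|<2^{b_j+t}$ gives
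\[
n\le b_j+t\le b_i+R_{ij}+t\le n.
\]
Therefore $a_i=b_i+t$, $b_j=b_i+R_{ij}$, and $|y_j|<2^n$.

Suppose $j=i$. Under \eqref{C}, $K_{ii}$ is $M-1$ or $M/2$, so here it is $M-1$. Then $(M-\half)2^n\le|x_i+y_i|<M2^n$. It follows that $|z_i|=M2^n$ and $|\delta_i|\le2^{n-1}=\frac M22^{\ell_i}$, so (i) holds.

Suppose $j\ne i$. Then $K\ne M/2$, so $R$ is strict. From $|x_j|>(K-\half)2^n>2^n=M2^{b_j}$ we get $a_j>b_j$. Hence $\ell_j=b_j=\ell_i+R_{ij}$, and $i$ is low in $\ell$. By Lemma \ref{lem:cover}(b), $\rho_i(\ell)=(M-1)2^{\ell_i}$. Since $\delta_i$ is a multiple of $2^{\ell_i}$ with $|\delta_i|\le M2^{\ell_i}$, either (i) or (ii) holds.
\done{Lemma \ref{lem:err}}

\begin{theorem}[Representability]\label{thm:rep}
We have $x+y-\fl(x+y)\in\B$ for all $x,y\in\B$ if and only if \eqref{C} holds.
\end{theorem}
\pf Sufficiency follows from Lemmas \ref{lem:err} and \ref{lem:cover}(a).

If \eqref{C} fails, then $K>M/2$, and there are indices with $i\notin\{j,k\}$ and $R_{jk}=R_{ji}+R_{ik}<\infty$. Put
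\[
x_j=KM\,2^{R_{jk}},\qquad x_i=M\,2^{R_{ik}},\qquad y_j=(M/2+1)\,2^{R_{jk}},
\]
put $y_k=1$ if $k\ne j$, and let all other entries be zero. Let $e$ be the $k$th column of $R$ with its infinite entries replaced by zero. This vector is admissible, and we have $y\in\B(e)$ and $x\in\B(e+t)$.

Since $x_j+y_j>(K+\half)2^{t+R_{ik}+R_{ij}}$, we have $c_i>t+R_{ik}$. Hence $|\delta_i|=M2^{R_{ik}}$. Admissibility of $c$ gives $c_k\ge1$, and $x_k+y_k$ is odd, so $\delta_k$ is odd. A bin containing $\delta$ would have exponent $0$ at $k$, and therefore exponent at most $R_{ik}$ at $i$. It could not contain the entry $\delta_i$.
\done{Theorem \ref{thm:rep}}

\subsection{The 9op EFT}

The classical algorithms repair the inexact relation $x+y\approx z$ by recomputing one term at a time. The 3op algorithm replaces $y$ by $w$ and relies on $x+w=z$. The 6op algorithm also replaces $x$ by $v$ and relies on $v+w=z$. For blocks, both relations can be false. The next theorem shows that replacing $z$ as well always ends the process.

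\begin{theorem}[9op EFT over addition]\label{thm:9op}
Assume \eqref{C}. For all $x,y\in\B$, the following operations give $z+zz=x+y$:
\begin{equation}\label{eq:9op}
\begin{aligned}
z&=\fl(x+y); & w&=\fl(z-x); & z1&=\fl(y-w);\\
v&=\fl(z-w); & z2&=\fl(x-v); & u&=\fl(v+w);\\
z3&=\fl(u-z); & z4&=\fl(z2+z3); & zz&=\fl(z1+z4).
\end{aligned}
\end{equation}
\end{theorem}
\pf We use Lemmas \ref{lem:diff} and \ref{lem:sum}, which are proved below. Lemma \ref{lem:diff} gives $z1=y-w$. We apply it again to the pair $(z,-x)$, for which the first two operations return $w$ and $\fl(w-z)=-v$. This gives $v-x\in\B$, so $z2=x-v$. Lemma \ref{lem:sum} gives $u=v+w$. By Theorem \ref{thm:rep}, the vectors $\gamma$, $\eta$ and $\delta$ are blocks. Therefore
\[
z3=\fl(\gamma)=\gamma,\qquad z4=\fl(x-v+\gamma)=\fl(\eta)=\eta,\qquad zz=\fl(y-w+\eta)=\fl(\delta)=\delta.
\]
\done{Theorem \ref{thm:9op}}

In the next two proofs, we use the identity $z-x=y-\delta$ and the implication
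\begin{equation}\label{eq:inexact}
\eta_i\ne0\quad\Longrightarrow\quad\min(a_i,c_i)<f_i,
\end{equation}
which holds because $z_i-x_i$ is a multiple of $2^{\min(a_i,c_i)}$.

\begin{lemma}\label{lem:diff}
Under \eqref{C}, we have $f\le b+1$ and $y-w\in\B$.
\end{lemma}
\pf For the first claim, it suffices by Lemma \ref{lem:round}(b) to show $|y_i-\delta_i|\le2\rho_i(b)$ for all $i$. This is clear in alternative (i) of Lemma \ref{lem:err}. It is also clear in alternative (ii) with $b_i>a_i$, where $|\delta_i|=2^{b_i}$. In alternative (ii) with $a_i>b_i$, we have $|\delta_i|=2^{a_i}$, so $c_i>a_i$. Then $y_i=z_i+\delta_i-x_i$ is a multiple of $2^{a_i}=M2^{b_i}$ and must be zero. Hence $|y_i-\delta_i|=M2^{b_i}\le2\rho_i(b)$.

The vector $y-w=\delta-\eta$ lies in both $\Lambda(\ell)$ and $\Lambda(b\wedge f)$. We show that each index $i$ is covered for it. If $\eta_i=0$, Lemma \ref{lem:err} applies. Let $\eta_i\ne0$. By \eqref{eq:inexact} and the first claim, $a_i\le b_i$ or $c_i\le b_i$. In both cases $c_i\le b_i+1$, so $|\delta_i|\le2^{b_i}$.

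\case{Case 1: if $f_i\ge b_i$,} then $|y_i-w_i|\le|\delta_i|+|\eta_i|\le2\cdot2^{b_i}\le\rho_i(b\wedge f)$.

\case{Case 2: if $f_i<b_i$,} the numbers $y_i\pm2^{b_i}$ are multiples of $2^{f_i}$ that enclose $y_i-\delta_i$. Hence $|y_i-w_i|\le2^{b_i}$. This is at most $\rho_i(b\wedge f)$ provided that $f_i\ge b_i-1$, which needs proof only for $b_i\ge2$.

Let $j$ be a witness for $e_i(y)>b_i-1$, and put $n=b_i-1+R_{ij}$. Then $|y_j|>K_{ij}2^n\ge M2^{n-1}$, so $b_j\ge n$ and $|y_j|\ge(K_{ij}+1)2^n$. Also $c_j\le c_i+R_{ij}\le n+2$. Since $K_{ij}\ge3$, we obtain
\[
|y_j-\delta_j|\ge(K_{ij}-1)2^n\ge(K_{ij}+1)2^{n-1}.
\]
Thus $j$ is a witness for $f_i>b_i-2$.
\done{Lemma \ref{lem:diff}}

We next examine the subtraction $z-w$, which is always exact for scalars. Put
\[
p=a\vee(c\wedge f).
\]
We call an index $i$ \emph{regular} if $z_i-w_i$ is a multiple of $2^{p_i}$ and $|z_i-w_i|\le\rho_i(p)$, and \emph{exceptional} otherwise. We call an index $j$ a \emph{trigger} if
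\[
|y_j|=K2^{c_j}\quad\text{and}\quad|z_j-x_j|=\big(K+\half\big)2^{c_j}.
\]
A trigger is the analogue of the spurious overflow in \cite{boldo}.

\begin{lemma}\label{lem:exc}
Assume \eqref{C}, and let $i$ be exceptional. Then $K$ is odd, $f_i=c_i+1$, $|w_i|\le M2^{c_i}$, and there is a trigger $j\ne i$ with $c_j=c_i+R_{ij}$.
\end{lemma}
\pf We begin with an observation about any index $i$ with $f_i>b_i\ge c_i$. Let $j$ be a witness for $f_i>b_i$, and put $n=b_i+R_{ij}$. Then $c_j\le c_i+R_{ij}\le n$, and
\[
\big(K_{ij}+\half\big)2^n\le|y_j-\delta_j|\le|y_j|+|\delta_j|\le K_{ij}2^n+2^{c_j-1}.
\]
All these inequalities must be equalities. Hence
\begin{equation}\label{eq:tight}
c_i=b_i,\qquad c_j=c_i+R_{ij},\qquad\delta_j\ne0,\qquad K_{ij}\text{ is odd},
\end{equation}
and $j$ is a trigger if $j\ne i$.

Now consider $z_i-w_i=x_i-\eta_i$, which is a multiple of $2^{\min(c_i,f_i)}$.

\case{Case 1: if $\eta_i=0$,} it is also a multiple of $2^{a_i}$, and it is bounded by $\rho_i(a)\le\rho_i(p)$. So $i$ is regular.

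\case{Case 2: if $\eta_i\ne0$ and $a_i<\min(c_i,f_i)$,} then $p_i=\min(c_i,f_i)$. We claim that $|\eta_i|\le2^{p_i}$. This is clear if $f_i\le c_i+1$. Let $f_i\ge c_i+2$. Then $f_i\le b_i$, because $f_i=b_i+1$ would give $b_i>c_i$, contrary to \eqref{eq:tight}. So $y_i$ is a multiple of $2^{f_i}$, and nearest rounding gives $|\eta_i|\le|\delta_i|<2^{c_i}=2^{p_i}$. This proves the claim.

Since $|x_i|<\frac M22^{p_i}$, the integer $|z_i-w_i|2^{-p_i}$ is less than $\frac M2+1$. So $i$ is regular.

\case{Case 3: if $\eta_i\ne0$ and $a_i\ge\min(c_i,f_i)$,} then \eqref{eq:inexact} excludes $f_i\le c_i$. Hence $c_i\le a_i$ and $c_i<f_i\le b_i+1$. Thus $c_i\le\ell_i$, which gives $\delta_i=0$ and $z_i-x_i=y_i$. As $\eta_i\ne0$, we must have $f_i=b_i+1$. The observation applies, and $j\ne i$ because $\delta_j\ne0$. Finally, $|w_i|\le|y_i|+2^{b_i}\le M2^{c_i}$.
\done{Lemma \ref{lem:exc}}

An exceptional entry of $z-w$ can raise the exponents of further entries, which are then rounded as well. Strictness keeps these new errors small enough for $v+w$ to be a block.

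\begin{lemma}\label{lem:sum}
Under \eqref{C}, we have $v+w\in\B$.
\end{lemma}
\pf If all indices are regular, then $z-w\in\B(p)$ and $v+w=z$. Otherwise $K$ is odd by Lemma \ref{lem:exc}, so $R$ is strict. Since $\round(K+\half)=K+1$ and $2K+1>M-1$, the definition of $f$ gives, for every trigger $j$,
\begin{equation}\label{eq:trig}
f_k\ge c_j-R_{jk}+1\quad(k\ne j),\qquad f_j\ge c_j.
\end{equation}
Let $k$ be an index with $\gamma_k\ne0$. We claim that
\begin{equation}\label{eq:claim}
k\text{ is low in }c,\qquad f_k>c_k,\qquad g_k\le c_k+2.
\end{equation}

\case{Case 1: if $k$ is exceptional,} the claim follows from Lemma \ref{lem:exc} and the bound $g\le(c\vee f)+1$ of Lemma \ref{lem:round}(c).

\case{Case 2: if $k$ is regular,} then $\gamma_k\ne0$ implies $g_k>p_k$. Let $i$ be a witness for $e_k(z-w)>g_k-1$. By \eqref{eq:wit} and \eqref{eq:rho},
\[
|z_i-w_i|>K_{ki}\,2^{g_k-1+R_{ki}}\ge\rho_i(p).
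\]
So $i$ is exceptional, and in particular $i\ne k$. Lemma \ref{lem:exc} gives $|z_i-w_i|<2M2^{c_i}$ and a trigger $j\ne i$ with $c_j=c_i+R_{ij}$. Comparing the two bounds on $|z_i-w_i|$ and using $K_{ki}\ge M/2$, we get
\[
g_k\le c_i+2-R_{ik}=c_j+2-R_{ji}-R_{ik}.
\]
If $j=k$, this and \eqref{eq:trig} give $g_k\le c_k=\min(c_k,f_k)\le p_k$, a contradiction. So $j\ne k$. Strictness, admissibility of $c$, and \eqref{eq:trig} now give
\[
\min(c_k,f_k)<g_k\le c_j-R_{jk}+1\le\min(c_k+1,f_k).
\]
This forces $f_k>c_k$, $g_k=c_k+1$ and $c_k=c_j-R_{jk}$, which proves \eqref{eq:claim}.

\smallskip
By \eqref{eq:claim}, $z_k-w_k$ is a multiple of $2^{c_k}$, so $\gamma_k\ne0$ requires $g_k>c_k$. Thus $v_k+w_k$ is a multiple of $2^{c_k+1}$. Its magnitude is at most $|z_k|+|\gamma_k|\le(M+1)2^{c_k}$, and hence at most $M2^{c_k}$.

At all indices where $\gamma$ vanishes, $v+w$ agrees with $z\in\B(c)$. Therefore $v+w\in\Lambda(c)$, and these indices are covered by $c$. The remaining ones are covered by Lemma \ref{lem:cover}(b).
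\done{Lemma \ref{lem:sum}}

\begin{remark}[Tie-breaking]
For strict $R$, the proof of Theorem \ref{thm:9op} works with any tie-breaking rule for which $\round$ is odd, including ties away from zero. One only has to read ``$K_{ij}$ is odd'' as ``$\round(K_{ij}+\half)=K_{ij}+1$'', and ``even'' as its negation. The exclusion of $K_{ij}=M/2$ in Lemma \ref{lem:err} is not needed when $R$ is strict.
\rmkdone
\end{remark}

\subsection{The 6op EFT}

The 6op algorithm computes $z$, $w$, $z1$, $v$ and $z2$ as in \eqref{eq:9op} and returns $zz=\fl(z1+z2)$. Up to the sign of $v$, this is the form used in \cite{gao}. By Theorem \ref{thm:rep}, it can be an EFT only under \eqref{C}.

\begin{theorem}[6op EFT over addition]\label{thm:6op}
Assume \eqref{C}. The 6op algorithm gives $z+zz=x+y$ for all $x,y\in\B$ if and only if $K$ is even, or $K=M/2+1$, or $R_{ij}=\infty$ for all $i\ne j$.
\end{theorem}
\pf If all indices are regular, then $v=z-w$. Theorem \ref{thm:rep} and Lemma \ref{lem:diff} then give $z2=\eta$, $z1=y-w$ and $zz=\delta$.

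Suppose that the algorithm fails for some pair. Then there is an exceptional index $i$, with a trigger $j$ as in Lemma \ref{lem:exc}. So $K$ is odd, $R$ is strict, and $1\le R_{ij}<\infty$. It remains to show that $K>M/2+1$.

Put $n=c_j=c_i+R_{ij}$. After changing all signs if necessary, $y_j=K2^n$, and then $\delta_j=-2^{n-1}$. Write $z_j=m2^n$, so that $x_j+y_j=(m-\half)2^n$. This is a tie, so $m$ is even. Since $j$ is high in $c$, we have $m\le K$. Since $x_j$ is an odd multiple of $2^{n-1}$, we have $|x_j|<M2^{n-1}\le y_j$, so $m\ge1$.

Let $k$ be a witness for $c_j>n-1$. If $k\notin\{i,j\}$, strictness gives $n-1+R_{jk}\ge c_i+R_{ik}$. If $k=i$, then $|x_i+y_i|>K2^{n-1+R_{ij}}\ge M2^{c_i}$. In both cases, $k$ violates condition \eqref{eq:fit} for the index $i$ at $h=c_i$, which is impossible. Hence $k=j$, which means $2m-1>M-1$. As $m$ and $M/2$ are even, $K\ge m\ge M/2+2$.

Conversely, let $K\ge M/2+3$ be odd, and let $r=R_{ij}<\infty$ for some $i\ne j$. Then $R$ is strict and $r\ge1$. We use vectors that vanish outside $j$ and $i$ and list these two entries, in this order. Zero entries play no role in \eqref{eq:fit}. The vectors
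\[
x=(-3\cdot2^{r-1},\ M+2),\qquad y=(K2^r,\ -3)
\]
satisfy \eqref{eq:fit} at the exponents $(r-1,1)$ and $(r,0)$, respectively. They are therefore fixed by $\fl$ and lie in $\B$. We compute
\begin{align*}
x+y&=\big((K-\tfrac32)2^r,\ M-1\big), & z&=\big((K-1)2^r,\ M-1\big),\\
z-x&=\big((K+\half)2^r,\ -3\big), & w&=\big((K+1)2^r,\ -4\big),\\
z-w&=\big(-2^{r+1},\ M+3\big), & v&=\big(-2^{r+1},\ M+4\big).
\end{align*}
Hence $z1=(-2^r,1)$, $z2=(2^{r-1},-2)$ and $zz=(-2^{r-1},-1)$, whereas $\delta=(-2^{r-1},0)$.
\done{Theorem \ref{thm:6op}}

For $K=M-1$, the first entries of this example are the operands that cause the spurious overflow in \cite{boldo}. Their error is computed correctly. The wrong result appears in the second entry, whose sum was exact.

\subsection{Other choices of the scale}

Consider the uniform system \eqref{eq:mx}. For $0\le\theta\le M-K$, let $\fl_\theta$ select the smallest $s\ge0$ with
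\[
\|\xi\|\le(K+\theta)\,2^{r+s}
\]
and round each entry to the nearest member of $2^sE$, clipping where necessary. We allow the inequality to be either weak or strict. The rounding $\fl$ has $\theta=\half$. The floor rule suggested by the MX specification \cite{ocp,rouhani} has $\theta=M-K$, and the round-up rule of \cite{mishra} has $\theta=0$. The following theorem applies to both of the latter.

\begin{theorem}[Choice of the scale]\label{thm:scale}
In a uniform system, there are $x,y\in\B$ with $x+y-\fl_\theta(x+y)\notin\B$ in each of the following situations:
\begin{enumerate}
\item[(a)] $r\ge1$ and $|\theta-\half|>(M-K)/(2M)$;
\item[(b)] $r=0$ and $K=M-1$, for any $\theta$.
\end{enumerate}
\end{theorem}
\pf Put $\alpha=K/(2M)$, so that $\half-\alpha=(M-K)/(2M)$. We list two entries and set the others to zero. A block with an odd entry must lie in $E^d$.

\case{Case 1: if $\theta<\alpha$,} take $y=(K2^r,1)$ and $x=2My$. Then $\|x+y\|=(K+\alpha)2^{r+t+1}$, so $s=t+2$. The second entry $2M+1$ is rounded to $4M$. Its error $1-2M$ is odd and is not in $E$.

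\case{Case 2: if $\theta>1-\alpha$,} take $x=(2M(K+1)2^r,0)$ and $y=(-K2^r,1)$. In both (a) and (b), these are blocks. Then $\|x+y\|=(K+1-\alpha)2^{r+t+1}$, so $s=t+1$ and the first entry is clipped. The error is $((2M-K)2^r,1)$, whose first entry is not in $E$.

\case{Case 3: if $\alpha\le\theta\le1-\alpha$,} we are in (b), and $\theta<\half+\frac1M$. Take $x=(KM,M)$ and $y=(M/2+1,0)$. Then $s=t+1$, and the error is $(1-M/2,\,M)$. Its first entry is odd and its second is not in $E$.
\done{Theorem \ref{thm:scale}}

\begin{remark}[Underflow]
For $\xi\in\Z^d$, the definition gives $\fl(2\xi)=2\fl(\xi)$. Hence $\xi\in\B$ if and only if $2\xi\in\B$. All counterexamples in this section therefore persist when scaled up by any power of two. None is caused by the lower limit on the exponents.
\rmkdone
\end{remark}

\section{Application of the EFT in summing a sequence of blocks}
\label{sec:sum}

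With an EFT available, the double and triple compensated summation algorithms of Gao and Baidoo \cite{gao}, the latter based on Priest's work \cite{priest}, can be run entirely in $\B$. Their error bounds carry over in the maximum norm. Put $\epsilon=2^{-t}$ if $R$ is strict and $\epsilon=2^{1-t}$ otherwise.

\begin{lemma}\label{lem:eps}
For $\xi\in\Z^d$, we have $\|\fl(\xi)-\xi\|\le\epsilon\|\xi\|$.
\end{lemma}
\pf An entry with $e_i(\xi)=0$ is unchanged. Otherwise put $h=e_i(\xi)-1$, so that the error in entry $i$ is at most $2^h$. A witness $j$ for $e_i(\xi)>h$ has $|\xi_j|>\frac M22^{h+R_{ij}}$. This proves the bound unless $R$ is strict and $j=i$. In that case $|\xi_i|\ge(M-\half)2^h$, and either $|\xi_i|\ge M2^h$ or the error is at most $2^{h-1}$.
\done{Lemma \ref{lem:eps}}

Let $\mathtt{add}$ return the pair $[z,zz]$ of \eqref{eq:9op}. Starting from $P=Q=0$, each addend $x$ is processed by one of the following updates:
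\begin{align*}
\text{double:}\quad&[T,V]=\mathtt{add}(P,x);\quad W=\fl(Q+V);\quad[P,Q]=\mathtt{add}(T,W);\\
\text{triple:}\quad&[Y,U]=\mathtt{add}(Q,x);\quad[T,V]=\mathtt{add}(P,Y);\\
&W=\fl(U+V);\quad[P,Q]=\mathtt{add}(T,W).
\end{align*}

\begin{corollary}\label{cor:sum}
Assume \eqref{C}. After the blocks $x^{(1)},\dots,x^{(N)}$ have been processed,
\[
\Big\|P+Q-\sum_{k=1}^Nx^{(k)}\Big\|\le\big((1+\tau)(1+\sigma)^{N-1}-1\big)\sum_{k=1}^N\|x^{(k)}\|.
\]
For the double update, $\sigma=2\epsilon^2+\epsilon^3$ and $\tau=\epsilon^2$. For the triple update, $\sigma=\epsilon^2+\epsilon^3+\epsilon^4$ and $\tau=2\epsilon^2+\epsilon^3$.
\end{corollary}
\pf We follow the recursion of \cite{gao}, with norms in place of absolute values. Let $S=P+Q$ before an update. Then $P=\fl(S)$, so $\|Q\|\le\epsilon\|S\|$. By Theorem \ref{thm:9op}, the new value of $P+Q$ differs from $S+x$ only by the rounding error in $W$. In the double update,
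\[
\|V\|\le\epsilon\big((1+\epsilon)\|S\|+\|x\|\big).
\]
In the triple update,
\[
\|U\|\le\epsilon\big(\epsilon\|S\|+\|x\|\big),\qquad\|V\|\le\epsilon\big(\|S\|+\|x\|+\|U\|\big).
\]
In both cases, Lemma \ref{lem:eps} bounds the error in $W$ by $\sigma\|S\|+\tau\|x\|$. Let $D_k$ be the norm of the total error after $k$ addends, and let $X_k$ be the sum of their norms. Then
\[
D_k+X_k\le(1+\sigma)(D_{k-1}+X_{k-1})+(1+\tau)\|x^{(k)}\|,
\]
and the bound follows by induction.
\done{Corollary \ref{cor:sum}}

\section{Numerical examples}
\label{sec:examples}

The following examples are small enough to check by hand.

\subsection{Floating point elements}

In units of $1/8$, the magnitudes of the E2M3 elements are the integers up to $16$, the even integers up to $32$, and the multiples of $4$ up to $60$. Take
\[
x=(-6,18,60,-3),\qquad y=(60,-3,-6,18),\qquad x+y=(54,15,54,15).
\]
The operations \eqref{eq:9op} produce the following blocks.
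\begin{center}
\begin{tabular}{lll}
$z=(56,15,56,15)$ & $w=(64,-4,-4,18)$ & $z1=(-4,1,-2,0)$\\
$v=(-8,20,60,-3)$ & $z2=(2,-2,0,0)$ & $u=(56,16,56,15)$\\
$z3=(0,1,0,0)$ & $z4=(2,-1,0,0)$ & $zz=(-2,0,-2,0)$
\end{tabular}
\end{center}
The first entry of $z-x$ is $62$. It doubles the scale, so the second entry $-3$ is rounded to $-4$. The second entry of $z-w$ is then $19$, which is rounded to $20$. The 6op algorithm misses this last error and returns $(-2,-1,-2,0)$, while the 9op algorithm recovers it in $z3$. The 3op algorithm returns $z1$, which is also wrong. Exchanging $x$ and $y$ only permutes the entries, so no ordering of the operands repairs either classical algorithm.

\subsection{Integer elements}

In MXINT8, take $x=(127\cdot128,\,128)$ and $y=(65,0)$. The sum is rounded at scale $256$ to $(64\cdot256,\,0)$. The error $(-63,128)$ is not a block, since its odd entry fixes the scale and its other entry exceeds $127$. Theorems \ref{thm:rep} and \ref{thm:6op} show that limiting the elements to $[-64,64]$ removes every such failure and makes the 6op algorithm exact.

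\section{Conclusions}
\label{sec:conclusions}

Dekker's bins extend naturally to vectors with coupled exponents. Under the nearest rounding of Section \ref{sec:rounding} and without overflow, we have determined the systems of this kind in which the error of an addition is always representable, and those in which the 6op algorithm computes it. The two classes differ, and three of the five floating point MX formats belong only to the first. One 9op algorithm is exact throughout the first class, and it makes compensated summation available without leaving the block format. We have not shown that nine operations are necessary where the 6op algorithm fails, and we have not treated clipping at the largest scale.

\begin{thebibliography}{99}\small
\bibitem{daumas} S.~Boldo and M.~Daumas. Representable correcting terms for possibly underflowing floating point operations. In \emph{Proc. 16th IEEE Symposium on Computer Arithmetic}, 2003.
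\bibitem{boldo} S.~Boldo, S.~Graillat, and J.-M.~Muller. On the robustness of the 2Sum and Fast2Sum algorithms. \emph{ACM Trans. Math. Software}, 44(1), 2017.
\bibitem{chang} T.-C.~Chang, S.~Park, J.~P.~Lim, and S.~Nagarakatte. FLoPS: Semantics, operations, and properties of P3109 floating-point representations in Lean. arXiv:2602.15965, 2026.
\bibitem{dekker} T.~J.~Dekker. A floating-point technique for extending the available precision. \emph{Numer. Math.}, 18:224--242, 1971.
\bibitem{gao} L.~Gao and F.~Baidoo. Dekker's floating point number system and compensated summation algorithms. arXiv:2602.19452, 2026.
\bibitem{knuth} D.~E.~Knuth. \emph{The Art of Computer Programming}, volume 2. Addison-Wesley, 3rd edition, 1997.
\bibitem{kohl} N.~Kohl, S.~F.~McCormick, and R.~Tamstorf. Multigrid methods using block floating point arithmetic. arXiv:2307.00124, 2023.
\bibitem{kornerup} P.~Kornerup, V.~Lef\`evre, N.~Louvet, and J.-M.~Muller. On the computation of correctly rounded sums. \emph{IEEE Trans. Comput.}, 61(3):289--298, 2012.
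\bibitem{mishra} A.~Mishra, D.~Stosic, S.~Layton, and P.~Micikevicius. Recipes for pre-training LLMs with MXFP8. arXiv:2506.08027, 2025.
\bibitem{modular} Modular. MAX API documentation, \texttt{compute\_mxfp4\_even\_scale} and \texttt{compute\_mxfp6\_even\_scale}.
\bibitem{moller} O.~M{\o}ller. Quasi double-precision in floating point addition. \emph{BIT}, 5:37--50, 1965.
\bibitem{ocp} Open Compute Project. \emph{OCP Microscaling Formats (MX) Specification}, version 1.0, 2023.
\bibitem{park} S.~Park, J.~P.~Lim, and S.~Nagarakatte. Odd but error-free FastTwoSum. arXiv:2601.17198, 2026.
\bibitem{priest} D.~M.~Priest. \emph{On Properties of Floating Point Arithmetics: Numerical Stability and the Cost of Accurate Computations}. PhD thesis, University of California, Berkeley, 1992.
\bibitem{rouhani} B.~D.~Rouhani et al. Microscaling data formats for deep learning. arXiv:2310.10537, 2023.
\bibitem{micro} B.~D.~Rouhani et al. With shared microexponents, a little shifting goes a long way. arXiv:2302.08007, 2023.
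\bibitem{wilkinson} J.~H.~Wilkinson. \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.
\end{thebibliography}

\end{document}
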